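# A Short Optimality Proof for the Greedy Algorithm in Nurse Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Punnakitikashem, Rosenberger, and Behan solve the recourse subproblem of their nurse assignment model with a greedy algorithm. They show that the algorithm is optimal when every time period has the same convex piecewise linear penalty. We give a short, self-contained proof under the same assumption. Pausing the algorithm at a breakpoint of the penalty splits the shift into two parts, and a count of the work in each part shows that the workload above that breakpoint is as small as possible. The same split verifies their dual solution and gives a formula for the optimal value.

**Keywords:** nurse assignment, greedy algorithm, recourse subproblem, resource allocation

## 1 Introduction

A nurse must give some patient care at a fixed time, while other tasks, such as documentation, can wait until later in the shift. The burden of a patient assignment therefore depends on how well these tasks can be spread out. Punnakitikashem, Rosenberger, and Behan [9] made this question the recourse subproblem of a stochastic program. They solve it with a greedy algorithm, GAPS, assuming that workload is penalized in the same way in all time periods. Their main theorem (Theorem 2) states that GAPS is optimal. A companion result (Theorem 3) supplies the dual solution needed for Benders' cuts. In this paper, we derive both theorems from one short lemma.

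Sections 1.1 and 1.2 relate the proof to earlier work. Section 2 defines the subproblem, and Section 3 states the algorithm and the theorems. Section 4 concludes, and the appendix contains the proofs.

### 1.1 *Overview of Earlier Proofs*

#### 1.1.1 *Exchange and Induction*

The proof of Theorem 2 in [9] first uses an exchange argument to treat indirect care that arises in a single period. It then compares optimal values for different direct care profiles and proves by induction that an auxiliary algorithm is optimal. A second induction shows that the auxiliary algorithm agrees with GAPS. This takes four lemmas, and Theorem 3 takes four more. With time reversed, the subproblem is a production planning problem with convex costs, for which Johnson [7] gave a sequential solution.

#### 1.1.2 *Resource Allocation*

The subproblem is also a separable convex allocation problem with nested constraints. Federgruen and Groenevelt [2] proved that allocating discrete units greedily is optimal over a polymatroid. Groenevelt [5] characterized optimal allocations by pairwise exchanges, and Akhil and Sundaresan [1] used this characterization to verify an algorithm for nested constraints. Padakandla and Sundaresan [8] verified an algorithm for smooth, strictly convex costs through the Karush–Kuhn–Tucker conditions. A proof for GAPS through polymatroids needs the general optimality theorem, an identification of the polymatroid, and a check that GAPS meets the hypotheses of that theorem.

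#### 1.1.3 *Excess above a Threshold*

Reducing a convex penalty to the excesses above thresholds is a classical device from the theory of majorization; see Hardy, Littlewood, and Pólya [6]. Tamir [10] proved that bounded generalized polymatroids have least weakly submajorized elements. Frank and Murota [4, Theorem 4.7] gave a min-max formula for the total excess over the integer points of a base polyhedron, and showed that one point minimizes the excess at all integer thresholds. Their result is the closest in idea to our proof, and formula (9) below is its real-valued counterpart for this subproblem. Certifying optimality by a tight cut is familiar from Ford and Fulkerson [3].

### 1.2 *Contribution*

The contribution is a proof, based on the observation that a tight cut can be read directly from a run of GAPS.

- *One Lemma.* Both theorems follow from Lemma 4. There is no exchange argument, auxiliary algorithm, or induction on the number of periods.
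- *No Outside Theory.* The proof of Theorem 2 uses only sums and inequalities. It needs neither duality nor any result cited above.
- *Full Strength.* The proof covers all nonnegative real amounts of care, any number of periods, and any number of pieces in the common penalty.

## 2 Model Description

We consider the subproblem of [9] for one nurse and one scenario.

### 2.1 *Model Assumptions*

The shift consists of periods $T=\{1,\ldots,|T|\}$. The *direct care* $d_t$ must be given in period $t$, and the *indirect care* $e_t$ may be divided among period $t$ and later periods.

**Assumption A1.** The amounts $d_t$ and $e_t$ are nonnegative real numbers.

The second assumption is Assumption A5 of [9], together with the form of the penalty used there.

**Assumption A2.** All periods have the same penalty. Its slope between $m_i$ and $m_{i+1}$ is $\alpha_i$, where $0=m_1<\cdots<m_k<m_{k+1}=\infty$ and $0\le\alpha_1<\cdots<\alpha_k$.

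We write $\alpha_0=0$ and $x^+=\max\{x,0\}$.

### 2.2 *Primal and Dual Subproblems*

For $t\le\tau$, let $E_{t\tau}$ be the indirect care from period $t$ that is given in period $\tau$. Let $A_{\tau i}$ be the work in period $\tau$ that is charged at rate $\alpha_i$. The primal subproblem (PS) is

$$\min\ \sum_{\tau\in T}\sum_{i=1}^k\alpha_iA_{\tau i} \tag{1}$$

$$\sum_{\tau\ge t}E_{t\tau}=e_t\qquad\forall t\in T, \tag{2}$$

$$\sum_{i=1}^kA_{\tau i}=d_\tau+\sum_{t\le\tau}E_{t\tau}\qquad\forall\tau\in T, \tag{3}$$

$$E\ge0,\qquad 0\le A_{\tau i}\le m_{i+1}-m_i\qquad\forall\tau\in T,\ 1\le i\le k. \tag{4}$$

The right side of (3) is the *workload* $w_\tau$ of period $\tau$. The dual subproblem (DS) is

$$\max\ \sum_{t\in T}\Big[e_t\pi_t+d_tY_t-\sum_{i<k}(m_{i+1}-m_i)\rho_{ti}\Big] \tag{5}$$

$$Y_\tau-\rho_{\tau i}\le\alpha_i,\qquad \pi_t\le Y_\tau,\qquad \rho_{\tau i}\ge0\qquad\forall t\le\tau,\ 1\le i\le k. \tag{6}$$

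Here $\rho_{\tau k}$ is fixed at zero, because $A_{\tau k}$ has no upper bound.

## 3 Algorithmic Approach

This section recalls GAPS and the dual solution of [9]. A tilde marks quantities computed from the algorithm.

### 3.1 *Greedy Algorithm*

GAPS starts with no indirect care assigned, and it always fills the pieces of the penalty in order. Its state is therefore determined by $\tilde E$. The workloads are $\tilde w_\tau=d_\tau+\sum_{t\le\tau}\tilde E_{t\tau}$, and the *counters* $l(\tau)$ and the variables $\tilde A$ are given by

$$m_{l(\tau)}\le\tilde w_\tau<m_{l(\tau)+1},\qquad \tilde A_{\tau i}=\min\{(\tilde w_\tau-m_i)^+,\ m_{i+1}-m_i\}. \tag{7}$$

Call period $t$ *unfinished* if its remaining indirect care $r_t=e_t-\sum_{\tau\ge t}\tilde E_{t\tau}$ is positive.

**Algorithm 1** GAPS [9].

Set $\tilde E\leftarrow0$. While some period is unfinished, repeat the following steps.

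1. Among the periods at or after the earliest unfinished period, select a period $\tau$ with the smallest counter. Break ties by taking the latest.
2. Select the latest unfinished period $t\le\tau$.
3. Increase $\tilde E_{t\tau}$ by $\min\{r_t,\ m_{l(\tau)+1}-\tilde w_\tau\}$, and update $r$, $\tilde w$, $l$, and $\tilde A$.

The pseudocode in [9] has two misprints, which we resolve as its accompanying text does. The loop continues while *some* period is unfinished, and $\tilde A_{\tau i}$ stops at its upper bound $m_{i+1}-m_i$.

Every iteration finishes a period or raises a counter. Constraints (3) and (4) hold throughout, and (2) holds once no period is unfinished. This proves the following proposition.

**Proposition 1.** *Under Assumptions A1 and A2, GAPS stops after at most $k|T|$ iterations with a feasible solution to PS.*

For $1\le i\le k$ and $1\le s\le|T|+1$, define

$$L_i(s)=\sum_{\tau<s}(d_\tau-m_i)^++\sum_{\tau\ge s}(d_\tau+e_\tau-m_i). \tag{8}$$

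This is a lower bound on the total workload above $m_i$, because direct care cannot move and care arising from period $s$ onward cannot be given before $s$. We show that GAPS attains one such bound for every $i$.

**Theorem 2.** *Under Assumptions A1 and A2, the output $(\tilde A,\tilde E)$ of GAPS is optimal for PS, and its value is*

$$\sum_{i=1}^k(\alpha_i-\alpha_{i-1})\max_{1\le s\le|T|+1}L_i(s). \tag{9}$$

For example, let $k=2$, $\alpha_1=0$, $\alpha_2=1$, and $m_2=60$, with $d=(70,20,50,55)$ and $e=(10,0,20,5)$. GAPS returns $\tilde w=(70,30,60,70)$, whose excess workload is $20=L_2(3)$.

### 3.2 *Dual Solution*

Take the output of GAPS and its final counters. Draw an arc $\tau\to\sigma$ if $\tilde E_{t\tau}>0$ for some $t\le\sigma$, that is, if some indirect care given in period $\tau$ could be given in period $\sigma$. Let $\mathcal T(\tau)$ consist of $\tau$ and all periods reachable from it, and let

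$$\mathcal T^{-1}(\tau)=\{t\mid\tilde E_{t\sigma}>0\text{ for some }\sigma\in\mathcal T(\tau)\}.$$

These are the sets (22) and (23) of [9]. The latter is printed there with a universal quantifier, but it is used with an existential one in the proof of their Lemma 8. Their dual solution is

$$\tilde Y_\tau=\begin{cases}\min\{\alpha_{l(\sigma)}\mid\sigma\ge\min\mathcal T^{-1}(\tau)\}&\text{if }\mathcal T^{-1}(\tau)\ne\emptyset,\\ \alpha_{l(\tau)}&\text{otherwise,}\end{cases} \tag{10}$$

$$\tilde\pi_t=\min_{\tau\ge t}\tilde Y_\tau,\qquad\tilde\rho_{\tau i}=(\tilde Y_\tau-\alpha_i)^+. \tag{11}$$

**Theorem 3.** *Under Assumptions A1 and A2, the solution (10)–(11) is optimal for DS and complementary to the output of GAPS.*

Both theorems are proved in the appendix.

## 4 Conclusions and Future Research

When all periods share one convex piecewise linear penalty, GAPS is optimal because it minimizes the workload above every breakpoint at once. The proof does not use the tie-breaking rule in Step 1, so any rule works. Formula (9) expresses the recourse function without the indirect care variables. It remains to be tested whether using this formula in the master problem of [9] improves the assignments found within a time limit.

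## Appendix

Assumptions A1 and A2 hold throughout. We first split the shift and then deduce the two theorems.

**Lemma 4.** *For each $i\in\{1,\ldots,k\}$, there is an $s\in\{1,\ldots,|T|+1\}$ such that the output of GAPS satisfies*

(a) $\tilde w_\tau\ge m_i$ *for* $\tau\ge s$;

(b) $\tilde w_\tau\le\max\{d_\tau,m_i\}$ *for* $\tau<s$;

(c) $\tilde E_{t\tau}=0$ *for* $t<s\le\tau$.

*Proof.* Pause GAPS just before the first iteration that selects a period with counter at least $i$, and let $s$ be the earliest unfinished period at that moment. If there is no such iteration, pause at termination and let $s=|T|+1$, in which case (a) and (c) are vacuous.

At the pause, every period $\tau\ge s$ has counter at least $i$, by Step 1. Workloads never decrease, so (a) follows.

Before the pause, every selected counter is below $i$, so no iteration adds work above the level $m_i$. Also, $s$ is unfinished during this time, so Step 2 selects $t\ge s$ whenever $\tau\ge s$. Thus (b) and (c) hold at the pause. Every later iteration has $s\le t\le\tau$ and therefore preserves them. □

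**Theorem 2.** *Under Assumptions A1 and A2, the output of GAPS is optimal for PS, and its value is (9).*

*Proof.* The objective (1) equals

$$\sum_{i=1}^k(\alpha_i-\alpha_{i-1})H_i(A),\qquad\text{where }H_i(A)=\sum_{\tau\in T}\sum_{j\ge i}A_{\tau j}.$$

The coefficients are nonnegative, so it suffices to show that $\tilde A$ minimizes each $H_i$.

Let $(A,E)$ be feasible. By (4), the first $i-1$ pieces hold at most $m_i$, so $\sum_{j\ge i}A_{\tau j}\ge(w_\tau-m_i)^+$. By (2) and (3), for every $s$,

$$\sum_{\tau\ge s}w_\tau=\sum_{\tau\ge s}(d_\tau+e_\tau)+\sum_{t<s\le\tau}E_{t\tau}.$$

Since $E\ge0$ and $w_\tau\ge d_\tau$, we obtain

$$H_i(A)\ \ge\ \sum_{\tau<s}(w_\tau-m_i)^++\sum_{\tau\ge s}(w_\tau-m_i)\ \ge\ L_i(s). \tag{12}$$

Now take the output of GAPS, which is feasible by Proposition 1, and take $s$ from Lemma 4. The first inequality in (12) is an equality by (7) and (a). The second is an equality by (b) and (c). Hence $H_i(\tilde A)$ is the minimum of $H_i$, and it equals $\max_sL_i(s)$. □

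**Theorem 3.** *Under Assumptions A1 and A2, the solution (10)–(11) is optimal for DS and complementary to the output of GAPS.*

*Proof.* If period $\tau$ receives no indirect care, then $\mathcal T(\tau)=\{\tau\}$ and $\mathcal T^{-1}(\tau)=\emptyset$. Otherwise $\tau\to\tau$, so $\mathcal T(\tau)$ is exactly the set of heads of arcs that start in $\mathcal T(\tau)$. That set is $\{\sigma\in T\mid\sigma\ge\min\mathcal T^{-1}(\tau)\}$. In both cases, (10) becomes

$$\tilde Y_\tau=\min_{\sigma\in\mathcal T(\tau)}\alpha_{l(\sigma)}.$$

The constraints (6) follow from (11), and $\tilde\rho_{\tau k}=0$ because $\tilde Y_\tau\le\alpha_k$. We check the three complementary slackness conditions.

*Condition 1:* Suppose $\tilde A_{\tau i}<m_{i+1}-m_i$. Then $l(\tau)\le i$ by (7), so $\tilde Y_\tau\le\alpha_i$ and $\tilde\rho_{\tau i}=0$.

*Condition 2:* Suppose $\tilde A_{\tau i}>0$, so that $\tilde w_\tau>m_i$. Take $s$ from Lemma 4. If $\tau<s$, then (b) forces $\tilde w_\tau=d_\tau$, and so $\mathcal T(\tau)=\{\tau\}$. If $\tau\ge s$, then (c) shows that no arc leaves $\{s,\ldots,|T|\}$, and so (a) applies to all of $\mathcal T(\tau)$. Either way, $l(\sigma)\ge i$ for every $\sigma\in\mathcal T(\tau)$. Hence $\tilde Y_\tau\ge\alpha_i$ and $\tilde Y_\tau-\tilde\rho_{\tau i}=\alpha_i$.

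*Condition 3:* Suppose $\tilde E_{t\tau}>0$. For every $\sigma\ge t$ we have $\tau\to\sigma$, so $\mathcal T(\sigma)\subseteq\mathcal T(\tau)$ and $\tilde Y_\sigma\ge\tilde Y_\tau$. Since $\tau\ge t$, this gives $\tilde\pi_t=\tilde Y_\tau$.

The primal and dual solutions are feasible and complementary, so both are optimal. □
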